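\documentclass[12pt,a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{illustration}[theorem]{Illustration}
\newcommand{\N}{\mathbb N}\newcommand{\Z}{\mathbb Z}\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}\newcommand{\cH}{\mathcal H}\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}\newcommand{\cU}{\mathcal U}\newcommand{\cG}{\mathcal G}
\newcommand{\q}{\mathrm q}\newcommand{\ii}{\mathrm i}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\re}{Re}\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}

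\title{How far pointwise constraints can improve minimax testing and
quadratic functional estimation for circular convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study uniformity testing and quadratic functional estimation for a circular
density observed with an additive error, whose density is known, bounded and has
nonvanishing Fourier coefficients. Over ellipsoids with semi-axes
$a_k\downarrow0$, Schluttenhofer and Johannes obtained the rates of the Gaussian
sequence model, assuming $\sum_k a_k^2<\infty$ for the lower bound. We show that
these rates are minimax for every error density if and only if
$\sup_k a_k^2\log k<\infty$. Otherwise there is an analytic error density for
which nonnegativity makes both problems easier along a sequence of sample sizes.
A lower bound valid for all error densities shows that the gain in this example
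is the largest possible. Over H\"older balls of any smoothness, the squared
radius of testing can improve by at most a factor $\log n$, and for suitable
error densities it improves by at least $(\log n)^{1-\delta}$ for all large $n$.
The examples are nonexplicit and have nonmonotone Fourier coefficients. They rest
on sets of polylogarithmically many frequencies on which no polynomial with spread
coefficients is flatter, in order, than a random one.
\end{abstract}

\section{Introduction}

\paragraph*{The statistical model.}
We observe $n\ge2$ independent copies $Y_1,\dots,Y_n$ of $X+\varepsilon$ modulo
$1$. Here $X$ has an unknown density $f\in L^2([0,1))$ and the independent error
$\varepsilon$ has a known density $\varphi$. Write $e_j(x)=\exp(2\pi\ii jx)$ and
$f_j=\langle f,e_j\rangle$. The density $g$ of the observations has coefficients
$g_j=f_j\varphi_j$, with empirical versions $\hat g_j=n^{-1}\sum_le_j(-Y_l)$.
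Throughout, an \emph{error density} is bounded and has $\varphi_j\neq0$ for all
$j\in\Z$.

\citet{SJ}, abbreviated SJ below, determine the minimax radius for testing $f=1$
and the minimax risk for estimating $\q^2(f)=\norm{f-1}_2^2$ over ellipsoids.
Their procedures do not use that $f$ is nonnegative. Their testing lower bound
makes the candidates nonnegative by assuming that the semi-axes are square
summable. We determine when a pointwise constraint such as $f\ge0$ allows faster
rates, and how much faster they can be.

\paragraph*{Related literature.}
The closest work is SJ. An adaptive version of their test is given by
\citet{SJb}. The same summability assumption appears, for the same reason, in the
lower bound of \citet{JS} for estimating $f$. In the Gaussian sequence model,
which has no positivity constraint, \citet[Proposition 3]{LLM} bound the radius of
testing over ellipsoids for arbitrary variances. \citet{But} treats both problems
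on the real line for errors with a regularly decaying characteristic function.
Irregular coefficients $\varphi_j$ are studied by \citet{JR}, where the rates are
affected through the sizes of the $\varphi_j$. In our examples they are also
affected by the additive structure of the set on which $\varphi_j$ is small.

The analytic background is the inequality of \citet{SZ}: with random signs, a
trigonometric polynomial $h$ of degree $k$ typically satisfies
$\norm h_\infty\le C\sqrt{\log k}\,\norm h_2$. On a Sidon set of size about
$\log k$, with coefficients of equal modulus, no choice of signs does better.
However, a Sidon set has only $O(\log k)$ elements up to $k$; see \citet{Kah},
and \citet{Rad} for versions of Sidon's inequality for blocks. We need a reverse
inequality on sets whose size is a high power of $\log k$, and we know of no
earlier result of this form.

\paragraph*{Quadratic functional estimation.}
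Let $R>0$ and let $1\ge a_1\ge a_2\ge\dots$ be positive with $a_k\to0$. We
consider two classes of densities, the ellipsoid of SJ and, for $s>0$, a H\"older
ball:
\begin{align*}
\cE&=\Big\{f:\sum_{j\ne0}a_{|j|}^{-2}|f_j|^2\le R^2\Big\},&
\cH&=\Big\{f:\inf_{\deg T<k}\norm{f-T}_\infty\le Rk^{-s}\ \text{for all }k\ge1\Big\}.
\end{align*}
The infimum is over trigonometric polynomials. By the theorems of Jackson and
Bernstein, $\cH$ is a ball for a seminorm equivalent to the usual
H\"older--Zygmund seminorm. When dealing with $\cH$ we put $a_k=k^{-s}$. In both
classes
\begin{equation}\label{tail}
\sum_{|j|\ge k}|f_j|^2\le R^2a_k^2\qquad\text{for all }k\ge1 .
\end{equation}
For $\cF\in\{\cE,\cH\}$ the minimax risk of estimation is
$r^2(\cF)=\inf_{\hat\q^2}\sup_{f\in\cF}\E_f(\hat\q^2-\q^2(f))^2$.

\paragraph*{The testing task.}
The minimax risk of testing at separation $\rho$ is
\[
\cR(\cF,\rho)=\inf_\Delta\Big\{\PP_1(\Delta=1)
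+\sup_{f\in\cF,\ \q(f)\ge\rho}\PP_f(\Delta=0)\Big\}.
\]
A sequence $\rho^2=\rho^2(n)$ is a \emph{lower bound} for the radius of testing
if for each $\alpha\in(0,1)$ there is $A>0$, independent of $n$, with
$\cR(\cF,A\rho)\ge1-\alpha$. It is an \emph{upper bound} if for each $\alpha$
there is such an $A$ with $\cR(\cF,A\rho)\le\alpha$. If it is both, it is a
\emph{minimax radius}. We use the same terms along subsequences of sample sizes.
Thresholding an estimator at $\rho^2/2$ gives (SJ, proof of Proposition 5.1)
\begin{equation}\label{link}
r^2(\cF)\ge\rho^4\,\cR(\cF,\rho)/8\qquad\text{for all }\rho>0 .
\end{equation}
So it suffices to prove lower bounds for testing and upper bounds for estimation.
The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, $f$
or any running index.

\paragraph*{Methodology.}
The benchmark quantities are
\begin{gather*}
\nu_k^2=\frac1n\Big(\sum_{0<|j|\le k}|\varphi_j|^{-4}\Big)^{1/2},\qquad
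\kappa=\min\{k\ge1:a_k\le\nu_k\},\\
\rho_\star^2=\max_{k\ge1}\,(a_k^2\wedge\nu_k^2)=a_\kappa^2\vee\nu_{\kappa-1}^2,\qquad
r_\circ^4=\max_{k\ge1}\Big(a_k^4\wedge\frac{a_k^2}{n|\varphi_k|^2}\Big).
\end{gather*}
Since $\nu_k^2\ge\sqrt{2k}/n$, we have $\kappa\le n^2$. SJ use
$\min_k(a_k^2\vee\nu_k^2)$ in place of $\rho_\star^2$. This lies between
$\rho_\star^2$ and $\rho_\star^2/\eta$ under their balance condition
$\eta\nu_\kappa^2\le a_\kappa^2$. Their estimator
\[
\hat\q_k^2=\frac1{n(n-1)}\sum_{l\ne l'}\sum_{0<|j|\le k}\frac{e_j(Y_l-Y_{l'})}{|\varphi_j|^2}
\]
has mean $\q_k^2(f)=\sum_{0<|j|\le k}|f_j|^2$. By the proofs of their Proposition
2.1 and Corollary 2.5, there is an absolute constant $C$ with
\begin{equation}\label{var}
\var_f(\hat\q_k^2)\le C\norm\varphi_\infty\Big(\nu_k^4+\frac1n\sum_{0<|j|\le k}
\frac{|f_j|^2}{|\varphi_j|^2}\Big)\le C\norm\varphi_\infty\big(\nu_k^4+\q_k^2(f)\nu_k^2\big).
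\end{equation}
Their test rejects if $\hat\q_k^2\ge C_\alpha\nu_k^2$.

To do better, we make $\varphi_j$ very small on a set $\Lambda$ of frequencies
near $k$, so that the other coefficients of $f$ are almost known. A large single
coefficient on $\Lambda$ is easy to detect. A hard alternative must therefore
spread its energy over many frequencies in $\Lambda$. We choose $\Lambda$ so that
every such perturbation $h$ takes values below $-c\sqrt{\log k}\,\norm h_2$.
Nonnegativity then forces $\norm h_2^2\lesssim1/\log k$.

\paragraph*{Minimax results.}
Define
\[
\rho_\cE^2=\max_{k\ge1}\Big(a_k^2\wedge\nu_k^2\wedge\frac1{\log(ek)}\Big),\qquad
\rho_\cH^2=\max_{k\ge1}\Big(\frac{k^{-2s}}{\log(ek)}\wedge\nu_k^2\Big).
\]
These are lower bounds for the radius of testing over $\cE$ and $\cH$ for every
error density, without summability or balance conditions
(Theorem~\ref{thm:lower}). Our main results show that the logarithms are sharp.
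\begin{itemize}
\item If $a_k^2\log k$ is unbounded, there are an error density and a sequence of
sample sizes along which the minimax radius over $\cE$ is
$1/\log\kappa=o(\rho_\star^2)$ and $r^2(\cE)\asymp1/\log^2\kappa$
(Theorem~\ref{thm:ell}). Hence the rates $\rho_\star^2$ and
$\rho_\star^4\vee r_\circ^4$ are minimax for all error densities exactly when
$a_k^2\log k$ is bounded. For testing, passing to a subsequence cannot be avoided
(Proposition~\ref{prop:sub}).
\item For all $s>0$ and $p>3\vee s$ there is an error density for which, for all
$n$, the minimax radius over $\cH$ is
$\rho_\cH^2\asymp\rho_\star^2(\log n)^{-p/(s+p)}$ and $r^2(\cH)\asymp\rho_\cH^4$
(Theorem~\ref{thm:hol}). H\"older and Sobolev classes of the same smoothness then
have different rates.
\end{itemize}
These results describe the extreme cases over all error densities. We do not give
a formula for the radius that covers every individual $\varphi$.

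\paragraph*{Outline of the paper.}
Section~\ref{sec:lower} contains the statistical lower bounds.
Section~\ref{sec:freq} provides the sets of frequencies. The examples for
ellipsoids and H\"older balls are built in Sections~\ref{sec:ell}
and~\ref{sec:hol}. The construction of the frequencies is carried out in
Appendix~\ref{app}.

\section{Lower bounds for the radius of testing and the estimation risk}
\label{sec:lower}

We use the hypercube of \citet{LLM} and SJ, which goes back to \citet{Ing}, and
keep only the vertices that satisfy the Salem--Zygmund inequality.

\begin{theorem}[Lower bounds for all error densities]\label{thm:lower}
For $\cF\in\{\cE,\cH\}$, the sequence $\rho_\cF^2$ is a lower bound for the radius
of testing over $\cF$, and $r^2(\cF)\gtrsim\rho_\cF^4$. The constants depend only
on $R$ and $\alpha$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Definition of the mixture.}
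Let $k$ attain the maximum in $\rho_\cF^2$. Put $M=1$ for $\cE$ and
$M=(1\wedge R)k^{-s}$ for $\cH$. For $c\le1/16$ let
$\rho^2=c(1\wedge R)^2\rho_\cF^2$, so that
$\rho^2\le c(\nu_k^2\wedge M^2/\log(ek))$ and $\rho\le Ra_k$. For independent
uniform signs $\tau_j$ define
\[
h^\tau(x)=2\sum_{j=1}^k\tau_j\theta_j\cos(2\pi jx),\qquad
\theta_j=\frac{\rho}{n\nu_k^2|\varphi_j|^2}.
\]
Then $\norm{h^\tau}_2=\rho$, and $1+h^\tau\in\cF$ whenever
$\norm{h^\tau}_\infty\le M$. By Bernstein's inequality
$\norm{h'}_\infty\le2\pi k\norm h_\infty$, the norm $\norm{h^\tau}_\infty$ is at
most twice the maximum of $|h^\tau|$ over $8k$ equidistant points. Hoeffding's
inequality yields
\[
\PP(\norm{h^\tau}_\infty>M)\le16k\exp\big(-M^2/(16\rho^2)\big)\le16e^{-1/(16c)}=:\delta .
\]
Take $c$ so small that $\delta<1$. Let $\bar\PP$ be the mixture of
$\PP_{1+h^\tau}$, with $\tau$ conditioned on $\norm{h^\tau}_\infty\le M$.

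\textbf{Bound of the $\chi^2$-divergence.}
For two retained vertices, the observation densities have inner product
$1+2\sum_j\tau_j\tau_j'\theta_j^2|\varphi_j|^2\ge0$. We use $1+x\le e^x$, drop the
conditioning, and use $\cosh x\le e^{x^2/2}$:
\[
1+\chi^2(\bar\PP,\PP_1)\le\frac{\prod_{j=1}^k\cosh(2n\theta_j^2|\varphi_j|^2)}{(1-\delta)^2}
\le\frac{\exp(\rho^4/\nu_k^4)}{(1-\delta)^2}\le\frac{e^{c^2}}{(1-\delta)^2}.
\]
The right side tends to $1$ as $c\to0$, and
$\cR(\cF,\rho)\ge1-\sqrt{\chi^2(\bar\PP,\PP_1)}$. The bound for estimation follows
from \eqref{link}.
\end{proof}

\begin{corollary}[Sufficient condition for the Gaussian rates]\label{cor:suff}
The sequence $\rho_\star^2$ is an upper bound for the radius of testing over $\cE$
and over $\cH$. If $\sup_ka_k^2\log k<\infty$, it is a minimax radius over $\cE$,
and $r^2(\cE)\asymp\rho_\star^4\vee r_\circ^4$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:suff}]
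We use the procedures of SJ with $k=\kappa-1$; if $\kappa=1$, we never reject and
estimate by $0$. By \eqref{tail}, $\q^2(f)-\q_k^2(f)\le R^2\rho_\star^2$. Since
$\nu_k\le\rho_\star$, the first claim follows from \eqref{var} and Chebyshev's
inequality. For $0<j<\kappa$ we have $1/(n|\varphi_j|^2)\le\nu_j^2<a_j^2$, hence
$a_j^2/(n|\varphi_j|^2)\le r_\circ^4$. So \eqref{var} gives
$\var_f(\hat\q_k^2)\lesssim\rho_\star^4+r_\circ^4$ on $\cE$. If $a_k^2\log k$ is
bounded, then $\rho_\cE\asymp\rho_\star$ and Theorem~\ref{thm:lower} applies.
Finally, $r^2(\cE)\gtrsim r_\circ^4$ is Proposition 5.3 of SJ, a two-point bound
that does not use summability.
\end{proof}

A single frequency gives a second lower bound. The density
$1+\sqrt2\rho\cos(2\pi jx)$ lies in $\cF$ if $\rho\le(1\wedge R)a_j/\sqrt2$, and
its $\chi^2$-divergence from the null is at most
$\exp(n\rho^2|\varphi_j|^2)-1$. Hence, for both classes,
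\begin{equation}\label{single}
\rho_1^2=\max_{j\ge1}\Big(a_j^2\wedge\frac1{n|\varphi_j|^2}\Big)
\quad\text{is a lower bound for the radius of testing.}
\end{equation}

\begin{proposition}[Optimality along a subsequence]\label{prop:sub}
For every ellipsoid and every error density, $\rho_\star^2$ is a minimax radius
over $\cE$ along some sequence of sample sizes tending to infinity.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:sub}]
Let $k$ attain the maximum in $\rho_\star^2(n^2)$, and let $j$ minimise
$|\varphi_j|$ over $1\le j\le k$. If $k\le n$, then
$\nu_k^2(n^2)\le1/(n|\varphi_j|^2)$. If $k>n$, then
$n|\varphi_j|^2\le\norm\varphi_2^2$. In both cases
$\rho_\star^2(n^2)\le\norm\varphi_2^2\,\rho_1^2(n)$. If
$\limsup\rho_1/\rho_\star>0$, we conclude by \eqref{single}. Otherwise
$\rho_\star^2(n^2)\le\rho_\star^2(n)/4$ for large $n$, so
$\rho_\star^2(n)\log n\to0$ along $n=2^{2^l}$. As $\kappa\le n^2$, eventually
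$\rho_\cE=\rho_\star$ along this sequence, and Theorem~\ref{thm:lower} applies.
\end{proof}

\section{Lower bound for polynomials with spread coefficients}\label{sec:freq}

Let $Z$ be uniformly distributed on $\mathbb T^d=\{z\in\C^d:|z_i|=1\}$. For
$w\in\C^d$ and positive integers $\lambda_1,\dots,\lambda_d$ put
\[
H_w(z)=\sqrt2\,\re\sum_{i=1}^dw_iz_i,\qquad
h_w(x)=\sqrt2\,\re\sum_{i=1}^dw_ie_{\lambda_i}(x).
\]
The variable $\sqrt2\re Z_1$ is symmetric, and its moment of order $2l$ is
$(2l)!/(2^ll!^2)\le(2l-1)!!$. Therefore
\begin{equation}\label{subg}
\E H_w(Z)^{2l}\le(2l-1)!!\,\norm w_2^{2l},\qquad\E e^{H_w(Z)}\le e^{\norm w_2^2/2}.
\end{equation}
The next result is proved in Appendix~\ref{app}. Its point is that one set of
frequencies works for all $w$, with an error that is polynomially small in the
length of the interval.

\begin{proposition}[Almost independent frequencies]\label{prop:freq}
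For each $B\in\N$ there are $C_B,m_B\ge1$ with the following property. For every
integer $m\ge m_B$, any set of at least $e^{C_Bm}$ consecutive positive integers
contains $d=m^B$ distinct odd numbers $\lambda_1,\dots,\lambda_d$ such that
\[
\Big|\int_0^1e^{\ii h_w(x)}\,dx-\E e^{\ii H_w(Z)}\Big|\le e^{-m}
\]
for all $w$ in $W=\{w\in\C^d:\norm w_2^2\le m,\ \norm w_\infty\le1/m\}$.
\end{proposition}

\begin{corollary}[Reverse Salem--Zygmund inequality]\label{cor:freq}
After increasing $m_B$, these frequencies have the following properties.
\begin{enumerate}
\item[(i)] Every $\theta\in\C^d$ satisfies
$\norm\theta_2\le9\norm{h_\theta}_\infty/\sqrt m\ \vee\ m^2\norm\theta_\infty$.
\item[(ii)] For every continuous $F>0$ on the circle there is a set
$\cU_F\subset\C^d$ of at most $e^m$ unit vectors such that every $\theta$ with
$h_\theta\le F$ satisfies
\[
\norm\theta_2\le36\norm F_2/\sqrt m\ \vee\ m^2\max_{u\in\cU_F}|\langle\theta,u\rangle| .
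\]
\end{enumerate}
\end{corollary}

Part (ii) is a minoration of Sudakov type. We need it for estimation, where $f$ is
not close to a constant.

\begin{proof}[Proof of Corollary~\ref{cor:freq}]
Call $u\in\C^d$ \emph{spread} if $\norm u_2=1$ and $\norm u_\infty\le m^{-2}$.
Terms $o(1)$ refer to $m\to\infty$ and are uniform over spread vectors. Put
$t=\sqrt{m/20}$ and
\[
\psi(y)=e^{-(y-2t)^2/2}=e^{ty-3t^2/2}e^{-(y-t)^2/2}=\E e^{\ii\xi(y-2t)},
\qquad\xi\sim N(0,1).
\]
If $u,v$ are spread and $|\xi|,|\xi'|\le\sqrt m/2$, then $\xi u+\xi'v\in W$. Since
$\PP(|\xi|>\sqrt m/2)\le2e^{-m/8}$, Proposition~\ref{prop:freq} gives
\begin{equation}\label{transfer}
\Big|\int\psi(h_u)\psi(h_v)-\E\,\psi(H_u(Z))\psi(H_v(Z))\Big|\le9e^{-m/8}=o(e^{-2t^2}).
\end{equation}
The same bound holds with a single factor $\psi$.

\textbf{First moment.}
The cumulant generating function of $\sqrt2\re Z_1$ is even, analytic at $0$, and
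equal to $y^2/2+O(y^4)$. As $\sum_i|u_i|^4\le m^{-4}$, we get
$\E e^{tH_u(Z)}=e^{t^2/2+o(1)}$. Moreover, under the law tilted by $e^{tH_u(Z)}$,
the variable $H_u(Z)$ has mean $t+o(1)$ and variance $1+o(1)$. Jensen's inequality
under this law gives $\E\psi(H_u(Z))\ge e^{-t^2-1/2-o(1)}$. Define
\[
\Psi_u=e^{t^2}\psi(h_u)\mathbf 1\{h_u\ge t/2\}.
\]
Since $\psi(y)\le e^{-9t^2/8}$ for $y<t/2$, we obtain
$\int\Psi_u\ge e^{-1/2}-o(1)\ge1/2$. In particular
$\max h_u\ge t/2\ge\sqrt m/9$. If $\norm\theta_2>m^2\norm\theta_\infty$, then
$\theta/\norm\theta_2$ is spread, and (i) follows.

\textbf{Second moment.}
By $\psi(y)\le e^{ty-3t^2/2}$, \eqref{subg} and \eqref{transfer},
\[
\int\Psi_u\Psi_v\le\exp\big(t^2\re\langle u,v\rangle\big)+o(1).
\]
Let $\delta=36\norm F_2/\sqrt m$. Consider a family of $N$ spread vectors $u$ with
$\delta h_u\le F$, whose pairwise inner products have modulus at most $1/m$. Let
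$\bar\Psi$ be the average of their $\Psi_u$. If $N\ge e^{t^2}$, then
$\norm{\bar\Psi}_2^2\le2+2e^{t^2}/N\le4$, and thus
\[
\delta t/4\le\int F\bar\Psi\le2\norm F_2 .
\]
This contradicts $\delta t/4=9\norm F_2/\sqrt{20}$. So $N<e^{m/20}$. Let $\cU_F$
consist of a maximal such family and the $d$ coordinate vectors. Suppose that
$h_\theta\le F$ and $\norm\theta_2>\delta\vee m^2\norm\theta_\infty$. Then
$v=\theta/\norm\theta_2$ is spread and $\delta h_v\le F$. By maximality,
$|\langle v,u\rangle|>1/m$ for some $u\in\cU_F$, which proves (ii).
\end{proof}

\section{Upper bound for ellipsoids}\label{sec:ell}

We first estimate $f$ and then apply a one-step correction, in the spirit of
\citet{BR}. Let $\hat f$ be a real-valued pilot estimator and
$I\subset\Z\setminus\{0\}$ a finite symmetric set. Compute
$\tilde f_j=\hat g_j/\varphi_j$ from $n'$ observations independent of $\hat f$,
and put
\[
T_I=\sum_{j\in I}\big(2\re(\overline{\hat f_j}\,\tilde f_j)-|\hat f_j|^2\big).
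\]
Given $\hat f$, its mean is $\sum_I|f_j|^2-\sum_I|\hat f_j-f_j|^2$. Its variance
is bounded by Parseval's identity and $\norm g_\infty\le\norm\varphi_\infty$.
This gives
\begin{equation}\label{onestep}
\E_f\Big[\Big(T_I-\sum_I|f_j|^2\Big)^2\,\Big|\,\hat f\Big]
\le\Big(\sum_I|\hat f_j-f_j|^2\Big)^2
+\frac{4\norm\varphi_\infty}{n'}\sum_I\frac{|\hat f_j|^2}{|\varphi_j|^2}.
\end{equation}

\begin{theorem}[Nonnegativity improves both rates]\label{thm:ell}
Let $\sup_ka_k^2\log k=\infty$. There are a real-analytic error density with
$1/2\le\varphi\le3/2$ and sample sizes $n_l\to\infty$ along which the following
holds.
\begin{enumerate}
\item[(i)] We have $\rho_\star=a_\kappa=\nu_\kappa$, so the balance condition of
SJ holds with $\eta=1$, and $\rho_\star^2\log\kappa\to\infty$.
\item[(ii)] For every $R>0$, the sequence $1/\log\kappa\asymp\rho_\cE^2$ is a
minimax radius over $\cE$, and $r^2(\cE)\asymp1/\log^2\kappa$.
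\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:ell}]
\textbf{Construction of the error density.}
Take $B=12$. Choose integers $k_l$ and $K_l$, with $k_1$ large, such that
\[
a_{k_l}^2\log k_l\ge l,\qquad K_l\ge2k_l,\qquad a_{K_l}^2\le1/\log k_l,\qquad k_{l+1}>2K_l .
\]
Let $m_l=\lfloor\log(k_l/2)/C_B\rfloor$, and let $\Lambda_l\subset(k_l/2,k_l]$ be a
set of $m_l^{12}$ frequencies from Section~\ref{sec:freq}. Put
$\varphi_j=\epsilon_l$ if $|j|\in\Lambda_l$, and $\varphi_j=5^{-|j|}$ for all other
$j$. We choose $\epsilon_l>0$ and $n_l$ recursively. Let
\[
O_l=\{j:0<|j|\le K_l,\ |j|\notin\Lambda_l\},\qquad S_l=\sum_{j\in O_l}1/\varphi_j .
\]
The number $S_l\ge1$ involves only $\epsilon_1,\dots,\epsilon_{l-1}$. For large
$n$, the equation $\nu_{k_l}=a_{k_l}$ has a unique solution $\epsilon_l$, and this
solution tends to $0$ as $n\to\infty$. Take $n_l>n_{l-1}$ divisible by $3$ and so
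large that $\epsilon_l\le5^{-k_l}$ and $n_l\ge m_l^{13}S_l^3$.

As $0<\varphi_j\le5^{-|j|}$ and $\varphi_0=1$, the function $\varphi$ is a
real-analytic density with $|\varphi-1|\le1/2$. For $n=n_l$ we have $\kappa=k_l$,
because $\nu_k$ is strictly increasing. This proves (i) and gives
$\rho_\cE^2\ge1/\log(e\kappa)$. By Theorem~\ref{thm:lower} and \eqref{link}, all
of (ii) follows once we show $r^2(\cE)\lesssim m_l^{-2}$. We drop the index $l$,
and note that
\begin{equation}\label{noise}
\frac1{n\epsilon^2}\le\frac{\nu_k^2}{\sqrt{2d}}\le m^{-6},\qquad
\frac1{n\varphi_j^2}\le m^{-13}\quad(j\in O).
\end{equation}

\textbf{Use of nonnegativity.}
Let $\gamma_j=(1-|j|/(2k))_+$, so that $\gamma_j\ge1/2$ on $\Lambda$. The Fej\'er
mean $\sum_j\gamma_jf_je_j$ is nonnegative. It equals $G+h_\theta$, where
\[
G=1+\sum_{j\in O}\gamma_jf_je_j,\qquad\theta_i=\sqrt2\,\gamma_{\lambda_i}f_{\lambda_i}.
\]
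All $\lambda_i$ are odd, so $h_\theta(x+1/2)=-h_\theta(x)$. Hence
\begin{equation}\label{dom}
|h_\theta(x)|\le|G(x)|+|G(x+1/2)| .
\end{equation}
Split the sample into three equal parts. Let $\tilde f_j^{(1)}$ and
$\tilde f_j^{(2)}$ denote $\hat g_j/\varphi_j$ computed from the first and the
second part. To avoid questions of measurability, round the real and imaginary
parts of $\tilde f^{(1)}_j$ towards zero to multiples of $1/n$.

\textbf{Estimation of the envelope.}
Let $\zeta=\sum_O|\tilde f_j^{(1)}-f_j|$. Minkowski's inequality gives
$\E\zeta^2\lesssim S^2/n\le m^{-13}$. So $\zeta\le1/m$ with probability
$1-O(m^{-11})$. Define $\hat G$ like $G$, with $\tilde f^{(1)}_j$ in place of
$f_j$, and put
\[
F=2+|\hat G|+|\hat G(\cdot+1/2)| .
\]
If $\zeta\le1/m$, then $|h_\theta|\le F$ by \eqref{dom}, and $\norm F_2\le6+2R$.

\textbf{Estimation on $\Lambda$.}
We use a minimum distance estimator in the manner of \citet{Yat}. Let
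$\tilde\theta_i=\sqrt2\gamma_{\lambda_i}\tilde f^{(2)}_{\lambda_i}$ and
$N(\vartheta)=\max_{u\in\cU_{2F}}|\langle\vartheta,u\rangle|$. Let $\hat\theta$ be
the minimiser of least norm of $N(\vartheta-\tilde\theta)$ over the compact convex
set $\{\vartheta:|h_\vartheta|\le F\}$.

For a unit vector $u$, the variable $\langle\tilde\theta,u\rangle$ is an average of
$n/3$ independent terms with mean $\langle\theta,u\rangle$. These terms have
modulus at most $\sqrt{2d}/\epsilon$ and second moment at most $3/\epsilon^2$. The
set $\cU_{2F}$ depends only on the first part of the sample. Bernstein's
inequality and a union bound show that, with probability at least $1-4e^{-m}$,
\[
N(\tilde\theta-\theta)\lesssim\frac1\epsilon\Big(\sqrt{\frac mn}+\frac{m\sqrt d}n\Big)\lesssim m^{-5/2}.
\]
Here we used $n\ge md$ and \eqref{noise}. Let $\Omega$ be the event on which this
bound and $\zeta\le1/m$ hold. On $\Omega$ we have $h_{\hat\theta-\theta}\le2F$ and
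$N(\hat\theta-\theta)\le2N(\tilde\theta-\theta)$. Corollary~\ref{cor:freq}(ii)
therefore gives $\norm{\hat\theta-\theta}_2^2\lesssim1/m$.

\textbf{Estimation of the functional.}
Let $I=\{j:0<|j|\le K\}$. Put $\hat f_j=\tilde f_j^{(1)}$ on $O$ and
$\hat f_{\lambda_i}=\overline{\hat f_{-\lambda_i}}=\hat\theta_i/(\sqrt2\gamma_{\lambda_i})$.
On $\Omega$,
\[
\sum_I|\hat f_j-f_j|^2\le\zeta^2+4\norm{\hat\theta-\theta}_2^2\lesssim1/m,
\qquad\sum_I|\hat f_j|^2\lesssim1 .
\]
Compute $T_I$ from the third part of the sample and project it onto $[0,R^2]$,
which contains $\q^2(f)$. By \eqref{onestep}, \eqref{noise} and \eqref{tail}, the
risk of this estimator is at most a constant times
$m^{-2}+m^{-6}+a_K^4+\PP_f(\Omega^c)\lesssim m^{-2}$, uniformly over $\cE$.
\end{proof}

Corollary~\ref{cor:suff} and Theorem~\ref{thm:ell} together give the
characterisation.

\begin{corollary}[Exact range of validity]
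For positive $1\ge a_k\downarrow0$ and $R>0$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\sup_ka_k^2\log k<\infty$.
\item[(b)] For every error density, $\rho_\star^2$ is a minimax radius over $\cE$.
\item[(c)] For every error density, $r^2(\cE)\asymp\rho_\star^4\vee r_\circ^4$.
\end{enumerate}
\end{corollary}

\begin{remark}[The first estimation lower bound of SJ]
Corollary 5.2 of SJ states that $r^2(\cE)\ge c_R\eta^2\min_k(a_k^4\vee\nu_k^4)$,
without repeating the summability assumption of the proposition from which it is
derived. By Theorem~\ref{thm:ell}, it does not hold for all sequences $(a_k)$.
\end{remark}

\begin{remark}[An optimal test without tuning]
In the example, a periodogram test of the type of \citet{Fis}, also used by
\citet{LLM}, attains the minimax radius. It needs no knowledge of $\varphi$ or of
the class. Reject if
\[
|\hat g_j|>t_j=2\sqrt{\log(8j^2/\alpha)/n}\quad\text{for some }j\ge1 .
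\]
Hoeffding's inequality gives $\PP_f(|\hat g_j-g_j|\ge t)\le4e^{-nt^2/4}$. So the
test has level $\alpha$, and it has power at least $1-\alpha$ unless
$|g_j|\le2t_j$ for all $j\ge1$. In that case $\sum_O|f_j|\le2t_KS\lesssim m^{-6}$,
since $\log K\le S$, and $\norm\theta_\infty\lesssim m^{-5/2}$. Then \eqref{dom}
and Corollary~\ref{cor:freq}(i) give $\q^2(f)\lesssim1/m$.
\end{remark}

\section{Upper bound for H\"older balls}\label{sec:hol}

A H\"older ball bounds the supremum norm at every scale. The same mechanism
therefore works for polynomial rates and at every sample size.

\begin{theorem}[Improvement over H\"older balls]\label{thm:hol}
Let $s>0$, $p>3\vee s$, and let $B\ge12+2p/s$ be an integer. There is an error
density with $|j|^{-p}\le7\varphi_j\le j^{-2}$ for $j\neq0$ such that, for
$n\ge2$,
\[
\rho_\star^2\asymp\Big(\frac{(\log n)^{B/2}}n\Big)^{s/(s+p)},\qquad
\rho_\cH^2\asymp\rho_\star^2\,(\log n)^{-p/(s+p)} .
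\]
For every $R>0$, the sequence $\rho_\cH^2$ is a minimax radius over $\cH$, and
$r^2(\cH)\asymp\rho_\cH^4$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:hol}]
\textbf{Construction of the error density.}
For all large $l$, let $m_l=\lfloor l/C_B\rfloor$, and let
$\Lambda_l\subset(4^l/2,4^l]$ be a set of $m_l^B$ frequencies from
Section~\ref{sec:freq}. Put $\Lambda=\bigcup_l\Lambda_l$ and $\varphi_0=1$. Let
$7\varphi_j=|j|^{-p}$ if $|j|\in\Lambda$, and $7\varphi_j=j^{-2}$ for all other
$j\neq0$. Then $|\varphi-1|\le1/2$ and
\begin{equation}\label{nu}
\nu_k^2\asymp k^{2p}(\log ek)^{B/2}/n ,
\end{equation}
which gives the stated orders. By Theorem~\ref{thm:lower} and \eqref{link}, it
remains to show $r^2(\cH)\lesssim\rho_\cH^4$ for large $n$. With $L=\log n$ put
\[
k=\big\lceil(n/L^{B/2+1})^{1/(2s+2p)}\big\rceil,\quad\rho=k^{-s}/\sqrt L,\quad
K=\lceil kL^{1/(2s)}\rceil,\quad t=6\sqrt{L/n}.
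\]
Then $\rho\asymp\nu_k\asymp\rho_\cH$, and by the choice of $B$
\begin{equation}\label{par}
K^{-s}\le\rho,\qquad K^pt\lesssim\rho\,L^{p/(2s)-B/4+1/2}\le\rho\,L^{-5/2}.
\end{equation}

\textbf{A stability estimate.}
Let $u$ be the difference of two elements of $\cH$, and assume
$|\varphi_ju_j|\le2t$ for $|j|\le4K$. We claim that
\begin{equation}\label{stab}
\sum_{k<|j|\le K}|u_j|^2\lesssim\rho^2 .
\end{equation}
By \eqref{par} and $p>3$,
\begin{equation}\label{small}
\sum_{|j|\le4K,\ |j|\notin\Lambda}|u_j|\lesssim K^3t\lesssim\rho L^{-5/2},\qquad
\max_{|j|\le4K}|u_j|\lesssim K^pt\lesssim\rho L^{-5/2}.
\end{equation}
Suppose that $\Lambda_l$ meets $(k,K]$. Then $k<4^l<2K$ and $m_l\asymp L$. Let
$V_N$ be the de la Vall\'ee Poussin kernel. Its Fourier coefficients lie in
$[0,1]$, equal $1$ for $|j|\le N$ and vanish for $|j|\ge2N$, and
$\norm{V_N}_1\le3$. Convolution with $V_{4^l}-V_{4^{l-1}}$ annihilates polynomials
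of degree at most $4^{l-1}$. So the definition of $\cH$ gives
\[
\norm{(V_{4^l}-V_{4^{l-1}})*u}_\infty\le12R\,4^{-(l-1)s}.
\]
This convolution keeps the coefficients on $\pm\Lambda_l$. It removes those on
all other blocks and those with $|j|>4K$. For
$\theta=\sqrt2(u_\lambda)_{\lambda\in\Lambda_l}$, \eqref{small} thus yields
$\norm{h_\theta}_\infty\lesssim4^{-ls}+\rho L^{-5/2}$ and
$\norm\theta_\infty\lesssim\rho L^{-5/2}$. By Corollary~\ref{cor:freq}(i),
\[
\norm\theta_2^2\lesssim(4^{-2ls}+\rho^2)/L .
\]
Summing over the $O(L)$ relevant values of $l$, and using \eqref{small} off
$\Lambda$, proves \eqref{stab}.

\textbf{Estimation of the functional.}
Fix a sequence in $\cH$ that is $L^2$-dense in $\cH$. Compute $\hat g_j$ from the
first $\lfloor n/2\rfloor$ observations. Let $\hat f$ be the first member of the
sequence with $|\varphi_j\hat f_j-\hat g_j|<t$ for all $|j|\le4K$, and let
$\hat f=1$ if there is none. By Hoeffding's inequality, $|\hat g_j-g_j|<t$ for all
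these $j$, outside an event of probability at most $16Kn^{-3}\lesssim\rho^4$.
Outside that event such a member exists, and \eqref{stab} holds for $u=\hat f-f$.

Let $I=\{j:k<|j|\le K\}$ and compute $T_I$ from the remaining observations. Our
estimator is the projection of $\hat\q_k^2+T_I$ onto $[0,R^2]$. Applying
\eqref{tail} on dyadic blocks and using $p>s$, we find for every $f'\in\cH$, and in
particular for $f$ and $\hat f$,
\[
\frac1n\sum_{0<|j|\le K}\frac{|f'_j|^2}{\varphi_j^2}\lesssim\frac{K^{2p-2s}}n\lesssim\rho^4 .
\]
By \eqref{var}, \eqref{onestep}, \eqref{stab} and \eqref{tail}, the risk is at
most a constant times $\nu_k^4+\rho^4+K^{-4s}\lesssim\rho^4$.
\end{proof}

\begin{remark}[The variance term does not determine the radius]
Put instead $7\varphi_j=|j|^{-p}l^{-B/4}$ if $|j|=4^l$ with $l\ge1$, and
$7\varphi_j=j^{-2}$ for all other $j\ne0$. Then \eqref{nu} still holds, but
$\rho_1\asymp\rho_\star$. By \eqref{single}, the minimax radius over $\cH$ is now
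$\rho_\star^2$. Two error densities with the same order of $\nu_k$ can thus have
different radii over the same H\"older ball.
\end{remark}

\begin{illustration}
The radius $\rho_\star^2$ is always attainable. The table shows how far below it
the minimax radius can lie as the error density varies.
\begin{center}
\begin{tabular}{lll}\toprule
Class & Lower bound for all $\varphi$ & Attained\\\midrule
$\cE$, $a_j=j^{-s}$, $s>0$ & $\rho_\star^2$ & for all $\varphi$ and $n$\\
$\cE$, $a_j=(\log ej)^{-\beta}$, $\beta\ge\frac12$ & $\rho_\star^2$ & for all $\varphi$ and $n$\\
$\cE$, $a_j=(\log ej)^{-\beta}$, $0<\beta<\frac12$ & $(\rho_\star^2)^{1/(2\beta)}$ & for some $\varphi$, along $(n_l)$\\
$\cH$, $s>0$ & $\rho_\cH^2$ & for some $\varphi$ and all $n$\\\bottomrule
\end{tabular}
\end{center}
The first row removes the restriction $s>1/2$ of SJ. For the third row, let $k$
attain the maximum in $\rho_\star^2$. Then
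$1/\log(ek)=a_k^{1/\beta}\ge\rho_\star^{1/\beta}$, with equality in
Theorem~\ref{thm:ell}. In the last row $\rho_\cH^2\gtrsim\rho_\star^2/\log n$,
because $\kappa\le n^2$. Letting $p\to\infty$ in Theorem~\ref{thm:hol} shows that
this power of $\log n$ cannot be reduced.
\end{illustration}

\appendix
\section{Appendix}\label{app}

We prove Proposition~\ref{prop:freq} by prescribing the frequencies modulo two
primes. The first prime excludes short additive relations. This gives the
approximation for most choices of the phases of $w$, and for all vectors near
these. The second prime moves every $w$ near such a good vector. Using a few random
generators to pass from most points to all points is an idea from covering
problems \citep{Rog,Coh}. Expanding characteristic functions under limited
independence is a standard tool in pseudorandomness \citep{GKM}.

Fix $B$. All inequalities below hold for $m$ large in terms of $B$. Vectors are
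multiplied coordinatewise. For $c\in\Z^d$ we write $z^c=\prod_iz_i^{c_i}$ and
$|c|=\sum_i|c_i|$. There are at most $(2d+1)^q$ vectors with $|c|\le q$. Put
\[
\Gamma=16(B+1),\qquad J=8B,\qquad
q_j=2\lceil5m/\log m\rceil\,\Gamma^{J+1-j}\quad(0\le j\le J+1),
\]
so that $m^{q_j}\ge e^{10m}$. By Bertrand's postulate there are primes
$(2d+1)^{q_0}<P<Q\le4(2d+1)^{q_0}$. They satisfy $Q\ge e^{10m}$ and
$2PQ\le e^{C_Bm}$ for a suitable $C_B$.

\subsection{Auxiliary results for the first prime}

For a uniformly random $b\in\Z_P^d$ and $0<|c|\le q_0$, the event
$c\cdot b\equiv0$ has probability $1/P$. By a union bound we can fix $b$ with
\begin{equation}\label{norel}
c\cdot b\not\equiv0\pmod P\qquad\text{whenever }0<|c|\le q_0 .
\end{equation}
Let $V=(\exp(2\pi\ii b_iU/P))_{i\le d}$ with $U$ uniform on $\Z_P$. Define
\[
D(w,c)=\E\big[e^{\ii H_w(V)}V^c\big]-\E\big[e^{\ii H_w(Z)}Z^c\big],\qquad
D_q(w)=\max_{|c|\le q}|D(w,c)| .
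\]
Condition \eqref{norel} says that $D_{q_0}(0)=0$.

\begin{lemma}[Perturbation]\label{lem:pert}
Let $q=q_j$ with $1\le j\le J+1$, and let $v,v'\in\C^d$ with
$\norm{v'}_2\le m^{1/3}$. Then $D_q(v+v')\le m^{Bq}D_{2q}(v)+m^{-q/7}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pert}]
Replace $e^{\ii H_{v'}}$ by $\sum_{l<q}(\ii H_{v'})^l/l!$. Since
$\sqrt2\norm{v'}_1\le m^B$, this sum is a combination of monomials $z^c$ with
$|c|<q$, whose coefficients have total modulus at most $m^{Bq}$. This gives the
first term. The remainder has modulus at most $H_{v'}^q/q!$, which has the same
mean under $V$ and $Z$ by \eqref{norel}. By \eqref{subg} and $q\ge10m/\log m$, the
two remainders contribute at most
\[
2\,\frac{(m^{2/3}/2)^{q/2}}{(q/2)!}\le2\,(em^{2/3}/q)^{q/2}\le m^{-q/7}.\qedhere
\]
\end{proof}

\begin{lemma}[Random phases]\label{lem:phase}
Let $q=q_j$ with $1\le j\le J$, $v\in\C^d$ and $w\in W$. For $\omega$ uniform on
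$\mathbb T^d$,
\[
\E_\omega D_{2q}(v+w\omega)^2\le m^{2(B+1)q}\big(D_{\Gamma q}(v)^2+m^{-\Gamma q/4}\big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Expand $e^{\ii H_w(z)}=\sum_c\beta_cz^c$. The series converges absolutely and
$\sum_c|\beta_c|^2=1$. The modulus $|\beta_c|$ is the product over $i$ of the
moduli of the Bessel functions of order $|c_i|$ at $\sqrt2|w_i|$. The Bessel
function of order $l\ge0$ is bounded at $x\ge0$ by $(x/2)^l/l!$
\citep[\S3.31]{Wat}. Hence
\[
|\beta_c|^2\le\prod_i\frac{p_i^{|c_i|}}{|c_i|!},\qquad p_i=|w_i|^2/2\le m^{-2}.
\]
Let $\ell=\Gamma q/2$, so that $2\ell\le q_0$. We claim that for each
$x\in\Z_P$
\begin{equation}\label{anti}
\sum_{|c|>\ell,\ c\cdot b\equiv x}|\beta_c|^2\le e^mm^{-2\ell}.
\end{equation}
A vector $c$ with $|c|=N$ is an ordered sum of $N$ signed coordinate vectors in
exactly $N!/\prod_i|c_i|!$ ways, none of which involves cancellation. Give a step
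in coordinate $i$ the weight $p_i$, and give a sequence of steps the product of
their weights. The terms with $|c|=N$ in \eqref{anti} then sum to at most $1/N!$
times the total weight of all cancellation-free sequences with residue $x$.

The choices of the last $N-\ell$ steps have total weight at most
$\norm w_2^{2(N-\ell)}\le m^{N-\ell}$. Given these steps, \eqref{norel} determines
the sum of the first $\ell$ steps. This leaves at most $\ell!$ orderings, each of
weight at most $m^{-2\ell}$. Since $\ell!/N!\le1/(N-\ell)!$, summing over $N$
proves \eqref{anti}.

Now fix $c'$ with $|c'|\le2q$. We have
$D(v+w\omega,c')=\sum_c\beta_c\omega^cD(v,c+c')$, so
\[
\E_\omega|D(v+w\omega,c')|^2=\sum_c|\beta_c|^2|D(v,c+c')|^2 .
\]
The terms with $|c|\le\ell$ contribute at most $D_{\Gamma q}(v)^2$. For the other
terms we bound the two expectations in $D(v,c+c')$ separately. The first depends
on $c$ only through $c\cdot b$ modulo $P$, and its squared moduli sum to $1$ over
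the residues, by Parseval's identity on $\Z_P$. The squared moduli of the second
sum to $1$ over $c\in\Z^d$. By \eqref{anti}, these terms contribute at most
$4e^mm^{-\Gamma q}\le m^{-\Gamma q/4}$. Finally we sum over the at most
$m^{2(B+1)q}$ vectors $c'$.
\end{proof}

\subsection{Auxiliary results for the second prime}

For $1\le j\le J$ define the compact set
\[
\cG_j(v,w)=\big\{w\omega:\ \omega\in\mathbb T^d,\
D_{2q_j}(v+w\omega)^2\le2\,\E_{\omega'}D_{2q_j}(v+w\omega')^2\big\}.
\]
By Markov's inequality it contains $w\omega$ with probability at least $1/2$.
Write $\omega_i=\exp(2\pi\ii\Phi(\xi_i))$, where $\xi$ is a standard Gaussian
vector and $\Phi$ is the normal distribution function. The Euclidean distance from
$w\omega$ to $\cG_j(v,w)$ is then a $\sqrt{2\pi}\norm w_\infty$-Lipschitz function
of $\xi$ with median $0$. A $1$-Lipschitz function of $\xi$ exceeds its median by
more than $t$ with probability at most $e^{-t^2/2}$ \citep{Led}. Thus, if
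$\norm w_\infty\le\mu$,
\begin{equation}\label{conc}
\PP\big(\dist(w\omega,\cG_j(v,w))>t\big)\le\exp\big(-t^2/(4\pi\mu^2)\big).
\end{equation}

Let $W'$ consist of the $w\in W$ with coordinates in $m^{-B}(\Z+\ii\Z)$, and let
$\mu_j=m^{-1-(j-1)/8}$. For $w\in W'$, let $w^j$ keep the coordinates with
$\mu_{j+1}<|w_i|\le\mu_j$ and set the others to zero. Put
$w^{<j}=w^1+\dots+w^{j-1}$. As $\mu_{J+1}<m^{-B}$, we have $w=w^{<J+1}$.

For $b'\in\Z_Q^d$ and $y\in\Z_Q$ let $z(y)=(\exp(2\pi\ii b_i'y/Q))_{i\le d}$. Call
$y$ \emph{$j$-exceptional} for $w$ if
\[
\dist\big(w^jz(y),\ \cG_j(w^{<j}z(y),w^j)\big)>m^{1/3}.
\]

\begin{lemma}[Few exceptional points]\label{lem:exc}
There is $b'\in\Z_Q^d$ such that, for all $w\in W'$ and $1\le j\le J$, at most
$e^m$ elements of $\Z_Q$ are $j$-exceptional for $w$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:exc}]
Choose $b'$ uniformly at random and let $T=\lceil m^{2/3}\rceil$. Call a tuple
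$(y_t)$ in $\Z_Q$ \emph{dissociated} if $\sum_tc_ty_t\not\equiv0$ for all integers
$|c_t|\le m$ that are not all zero. Fix $w$, $j$ and a dissociated tuple
$y_1,\dots,y_T$.

\textbf{Smoothing.}
Let $\zeta_{t,i}$ be independent points of the unit circle, independent of $b'$,
with the Fej\'er law $\E\zeta_{t,i}^c=(1-|c|/(m+1))_+$. The variables
$z_i(y_t)\zeta_{t,i}$ are independent and uniform. Indeed, they are independent
for different $i$. For fixed $i$, their Fourier coefficient at
$c\in\Z^T\setminus\{0\}$ vanishes: by the smoothing if some $|c_t|>m$, and by
dissociation otherwise. Moreover,
$\E\norm{w^j\zeta_t-w^j}_2^2\le2m/(m+1)\le2$. So with probability at least
$2^{-T}$, independently of $b'$, the smoothing moves each vector $w^jz(y_t)$ by at
most $2$.

\textbf{Probability for one tuple.}
Condition on the $b_i'$ with $i$ outside the support of $w^j$. This fixes the sets
$\cG_j(w^{<j}z(y_t),w^j)$. Applying \eqref{conc} to the $T$ independent smoothed
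vectors gives
\[
\PP(y_1,\dots,y_T\text{ are all $j$-exceptional})
\le2^T\exp\Big(-\frac{T(m^{1/3}-2)^2}{4\pi\mu_j^2}\Big)
\le\exp\Big(-\frac{m^{4/3}}{13\mu_j^2}\Big).
\]

\textbf{Union bound.}
The event depends on $w$ only through $w^{<j+1}$. This vector has at most
$m/\mu_{j+1}^2=m^{5/4}/\mu_j^2$ nonzero coordinates, and each has at most
$9m^{3B}$ choices of position and value. So it takes at most
$\exp(4Bm^{5/4}\mu_j^{-2}\log m)$ values. There are at most
$Q^T\le\exp(2C_Bm^{5/3})$ tuples, and $\mu_j^{-2}\ge m^2$. The sum of the
probabilities over $j$, $w^{<j+1}$ and all tuples therefore tends to $0$.

Fix $b'$ for which none of these events occurs. For given $w$ and $j$, a maximal
dissociated tuple $(y_t)$ of $j$-exceptional points has length less than $T$. By
maximality, every $j$-exceptional $y$ satisfies $c_0y\equiv\sum_tc_ty_t$ for some
$1\le c_0\le m$ and $|c_t|\le m$. As $Q$ is prime, there are at most
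$m(2m+1)^T\le e^m$ such points.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:freq}}

Fix $b'$ as in Lemma~\ref{lem:exc}. Let $w\in W'$, and let $y$ be $j$-exceptional
for no $j$. We show by induction that
\begin{equation}\label{ind}
D_{q_j}\big(w^{<j+1}z(y)\big)\le m^{-q_j/8}\qquad(0\le j\le J).
\end{equation}
For $j=0$ this follows from \eqref{norel}. For $j\ge1$ put $q=q_j$ and
$v=w^{<j}z(y)$. The induction hypothesis reads
$D_{\Gamma q}(v)\le m^{-\Gamma q/8}$. There is $u\in\cG_j(v,w^j)$ within distance
$m^{1/3}$ of $w^jz(y)$. By Lemma~\ref{lem:phase},
\[
D_{2q}(v+u)\le2m^{(B+1)q-\Gamma q/8}=2m^{-(B+1)q}.
\]
Lemma~\ref{lem:pert} now gives
$D_q(v+w^jz(y))\le2m^{-q}+m^{-q/7}\le m^{-q/8}$, which is \eqref{ind}.

Next let $w\in W$ be arbitrary. Rounding real and imaginary parts towards zero
gives $w'\in W'$ with $\norm{w-w'}_2\le1$. Apply \eqref{ind} to $w'$ with $j=J$,
and then Lemma~\ref{lem:pert} with $q=q_{J+1}$. This shows that
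$|D(wz(y),0)|\le m^{-q/8}\le e^{-5m/4}$ for all but $Je^m$ values of $y$. Since
$|D|\le2$ and $Q\ge e^{10m}$,
\begin{equation}\label{final}
\Big|\frac1Q\sum_{y\in\Z_Q}\E e^{\ii H_w(z(y)V)}-\E e^{\ii H_w(Z)}\Big|\le e^{-m}
\qquad\text{for all }w\in W .
\end{equation}

By the Chinese remainder theorem, any $2PQ$ consecutive integers contain odd
numbers $\lambda_i$ with $\lambda_i\equiv b_i\pmod P$ and
$\lambda_i\equiv b_i'\pmod Q$. They are distinct by \eqref{norel}. For
$x\in[0,1)$, consider the average of $e^{\ii h_w}$ over the points $x+u/P+y/Q$ with
$u\in\Z_P$ and $y\in\Z_Q$. It equals the first term in \eqref{final} for the vector
$(w_ie_{\lambda_i}(x))_i\in W$. The second term does not depend on the phases of
$w$. Integrating over $x$ completes the proof.\qed

\end{document}
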